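\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\bA}{\mathbf A}
\newcommand{\bM}{\mathbf M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cF}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\nd}{\operatorname{nd}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf Black-box link prediction with false discovery rate control: the price of conditioning on the missing pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}
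\maketitle

\begin{abstract}
We ask how much power is lost when the false discovery rate (FDR) of predicted links must be controlled in finite samples, for every exchangeable network, conditionally on the missing pattern. For unweighted networks, and for weights of moderate precision, we show that asymptotically nothing is lost. We construct a wrapper that makes any link predictor valid under every missing pattern. If the entries of an $n$-node network are observed independently with arbitrary unknown probabilities of at least $p$, and each entry has $o(np)$ bits, the wrapper retains the power that the predictor has after a vanishing fraction of the data is withheld. The predictor may be the Bayes rule, and the law of the network may change arbitrarily with $n$. The wrapper calls the predictor exponentially often. We prove that neither this cost nor the restriction on precision can be dropped: with few calls, or with unrestricted weights, the observation rate that a valid procedure can exploit falls in the worst case from $p$ to $p^2$. A second wrapper attains $p^2$ with $O(n^2)$ calls, so the threshold is sharp, including its constant.
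\end{abstract}

\section{Introduction}

A list of predicted links is far more useful when the proportion of errors in it is controlled. For independent data, conformal inference supplies such a guarantee for any predictor, and a good predictor stays powerful after calibration \citep{jin}. Partially observed networks are harder. The accuracy of a prediction depends on which other entries happen to be observed, and no two nodes need have the same pattern. \citet{du} showed that FDR control is nevertheless possible conditionally on an arbitrary missing pattern, by designing a special predictor. This paper asks whether the same guarantee can be given to \emph{every} predictor, and at what price.

Let $[n]^{(2)}$ be the set of ordered pairs of distinct nodes. A directed network is an array $\bA=(A_e)_{e\in[n]^{(2)}}$ with entries in a set $\mathcal A\subseteq\mathbb R$. We say that it has \emph{precision} $b\ge1$ if $|\mathcal A|\le2^b$, so unweighted networks have precision one. The missing pattern, or mask, $\bM$ divides $[n]^{(2)}$ into a set $O$ of observed entries and a set $T$ of missing entries.

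\begin{assumption}\label{as}
The network $\bA$ is independent of $\bM$, and $(A_{\sigma(i),\sigma(j)})\overset{d}{=}(A_{i,j})$ for every permutation $\sigma$ of $[n]$.
\end{assumption}

This covers the weighted graphon models of \citet{du}, in which $A_{i,j}$ is drawn from a law indexed by i.i.d.\ node variables $\xi_i,\xi_j$. The graphon may depend on $n$. It also covers any fixed network whose nodes are labelled at random.

Fix a threshold $c$ and call $e$ a \emph{link} if $A_e>c$. The hypotheses are
\[
H_e:\ A_e\le c,\qquad e\in T .
\]
A rejection set $\cR\subseteq T$ has false discovery proportion $\mathrm{FDP}=|\{e\in\cR:A_e\le c\}|/(|\cR|\vee1)$. Following \citet{du}, we define $\mathrm{FDR}=\E(\mathrm{FDP}\mid\bM)$. A procedure is \emph{valid} at level $\alpha\in(0,1)$ if $\mathrm{FDR}\le\alpha$ for every mask and every law of $\bA$ allowed by Assumption~\ref{as}.

\subsection{Related literature}

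The closest work is the method {\tt clp} of \citet{du}. It compares each missing entry with $r_0$ calibration entries, weights its predictions using only nodes on which all $r_0+1$ columns are observed, and merges the local tests by e-values. It is valid under graphon models. It has no power guarantee, and the inflation of e-values recommended there to recover power is not covered by its theory. That paper leaves open both the choice of inflation and the construction of block-wise schemes.

Methods that accept a general predictor typically average over a random mask and need a model for it. \citet{marandon} and \citet{blanchard} control the marginal FDR when the observation probability depends only on whether the entry is a link. For prediction sets, \citet{gui} and \citet{liang} use estimated or known observation probabilities. \citet{lunde} allow the mask to depend on the network and obtain asymptotic coverage of missing entries under a graphon model for the mask. \citet{shao} allow arbitrary masks and predict one entry. For independent observations with missing covariates, \citet{zaffran23,zaffran24} study mask-conditional coverage and its limits.

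We borrow several ideas. Choosing weights to minimize a worst-case imbalance is standard in causal inference \citep{kallus,hirshberg}, and \citet{cheng} reweight observations with unknown probabilities in matrix completion. Comparing two units on their commonly observed coordinates appears in \citet{zaffran23}, and estimating false discoveries from negative controls is the principle behind knockoffs \citep{barber}. Our lower bounds use the secret-sharing scheme of \citet{ito} and a variant of the asymmetry of random graphs studied by \citet{ksv}. Impossibility results for procedures that can only call an algorithm are developed in another setting by \citet{kimbarber}.

\subsection{Our contributions}

First, we give a wrapper, \emph{audited link prediction} ({\tt alp}), that is valid for every predictor (Theorem~\ref{thm:fdr}). It treats a whole batch of nodes at once. Before looking at their entries, it checks its estimate of the number of false discoveries against every set of values that a node could have.

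Second, we prove that validity is asymptotically free at moderate precision (Theorems~\ref{thm:audit} and~\ref{thm:free}). Suppose that entries are observed independently with probabilities $q_e\ge p$, and that $b=o(np)$. Then {\tt alp} matches any competitor run on slightly thinned data, including one that knows the law of $\bA$ and all the $q_e$. The $q_e$ have no structure and cannot be estimated. The network need not be of low rank, be smooth, or come from a fixed graphon.

Third, we find the price when computation is limited or precision is not (Theorem~\ref{thm:lower} and Corollary~\ref{cor:sharp}). Let all $q_e=p$, and consider predictors that succeed when shown a fraction $\theta$ of each node's entries. Valid procedures can exploit all such predictors up to the following values of $\theta$, within factors $1\pm o(1)$.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & polynomially many calls & unlimited calls\\
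\hline
precision $7\log_2n\le b=o(np)$ & $p^2$ & $p$\\
unrestricted precision & $p^2$ & $p^2$\\
\hline
\end{tabular}
\end{center}
The table assumes $np^2/\log n\to\infty$ and $p$ bounded away from one. All proofs are in the Supplementary Material.

\section{Audited link prediction with FDR control}

\subsection{Black-box prediction under unknown missing probabilities}

A \emph{pattern} is a set $S$ of ordered pairs of distinct nodes. A \emph{predictor} receives a set of nodes, a pattern on them and the values on that pattern, and returns a set of pairs. We are given predictors $\varphi_1,\dots,\varphi_K$, for example one scoring algorithm with $K$ cut-offs. They are fixed before $\bA$ and $\bM$ are drawn. Randomized predictors are handled by conditioning on the seed, and all maps are assumed measurable. Fix an integer $L\ge2$ and numbers $\eps\in(0,1/10]$ and $\delta\in(0,\alpha)$, and put
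\[
\kappa=\frac{1+\eps}{1-\eps},\qquad t=\log\frac{4KL}{\delta}.
\]

Assign the nodes independently and uniformly to \emph{batches} $D_1,\dots,D_L$. Pairs inside one batch, an expected fraction $1/L$ of all pairs, will not be tested. For a batch $D$, the \emph{outer} entries are those with both ends outside $D$. The \emph{profile} of a node $i\in D$ is
\[
v_i=(A_{i,j},A_{j,i})_{j\notin D}\in\mathcal A^{2(n-|D|)} .
\]
We call its coordinates \emph{slots}. For a generic profile $v$, we write $v(j)$ for the slot that holds $A_{i,j}$. Given the outer entries, the profiles in $D$ are exchangeable. The difficulty is that each one is seen through a different set of slots.

\subsection{Step 1: auditing one batch}

A \emph{design} for the batch $D$ specifies, for each $i\in D$ and $r\in[K]$, two functions of a profile:
\[
R_{i,r}(v)\subseteq\{j\notin D:(i,j)\in T\},\qquad U_{i,r}(v)\in[0,h].
\]
The first lists the discoveries proposed in row $i$. The second is a surrogate for the number of false ones,
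\[
V_{i,r}(v)=|\{j\in R_{i,r}(v):v(j)\le c\}| .
\]
We impose two requirements.
\begin{itemize}
\item[(D1)] The functions $R_{i,r}$ and $U_{i,r}$ are chosen using only the mask, the auxiliary randomness of the procedure, and the observed outer entries. The bound $h\ge n$ is common to all batches and uses only the first two.
\item[(D2)] Both functions depend on $v$ only through the slots observed for node $i$.
\end{itemize}
By (D2), $R_{i,r}(v_i)$ and $U_{i,r}(v_i)$ can be computed from the data. The \emph{audit value} of the design is the least $\Lambda_D\ge0$ such that, for all $r$ and all profiles $v$,
\begin{equation}\label{eq:audit}
\sum_{i\in D}V_{i,r}(v)\le\kappa\sum_{i\in D}U_{i,r}(v)+\Lambda_D,
\qquad
\sum_{i\in D}U_{i,r}(v)\le\kappa\sum_{i\in D}V_{i,r}(v)+\Lambda_D .
\end{equation}
The audit places the \emph{same} hypothetical profile at every node of the batch, so it involves no unobserved quantity. Exchangeability transfers its conclusion to the actual profiles.

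\begin{proposition}[Transfer of the audit]\label{prop:transfer}
Under Assumption~\ref{as}, condition on $\bM$ and the auxiliary randomness, and fix a batch $D$ and an index $r$. With probability at least $1-4e^{-t}$,
\[
\sum_{i\in D}V_{i,r}(v_i)\le\kappa^2\sum_{i\in D}U_{i,r}(v_i)+2\Lambda_D+\frac{15ht}{\eps},
\]
and the same inequality holds with $U$ and $V$ interchanged.
\end{proposition}

\subsection{Construction of designs with small audit value}

\paragraph{The weighted design.}
Reserve each pair independently with probability $\eta\in(0,1)$. An observed entry is a \emph{calibration entry} if it is reserved and a \emph{training entry} otherwise. For $i\in D$, show $\varphi_r$ the training entries among the nodes $([n]\setminus D)\cup\{i\}$, with the values at node $i$ read from $v$. Let $\Phi_{i,r}(v)$ be the set of $j\notin D$ for which it returns $(i,j)$. Define
\begin{equation}\label{eq:weighted}
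R_{i,r}(v)=\{j\in\Phi_{i,r}(v):(i,j)\in T\},\qquad
U_{i,r}(v)=\sum_{j\in\Phi_{i,r}(v)}w_{i,j}\one\{v(j)\le c\}.
\end{equation}
The weights $w_{i,j}\ge0$ vanish off the calibration entries and satisfy $\sum_jw_{i,j}\le h:=2n$. Among such weights we take a minimizer of $\Lambda_D$, breaking ties by a fixed rule. For finite $\mathcal A$ this is a linear program. Writing down the programs for all batches takes at most $Kn2^{2nb}$ calls to the predictors. No observation probability enters the construction.

\begin{theorem}[Audit value under unstructured missingness]\label{thm:audit}
Let $\bA$ be any fixed network of precision $b$. Suppose that the entries are observed independently, with arbitrary probabilities $q_e\in[p,1]$, where $p>0$. For any predictors, the weighted design satisfies
\[
\sum_{\ell=1}^L\Lambda_{D_\ell}\le\frac{20L(2nb+t)}{\eps\eta p}
\]
with probability at least $1-2\delta$.
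\end{theorem}

The bound does not involve the complexity of the predictors. The reason is a count. A single profile contains at most $2nb$ bits, whereas the mask of a batch supplies at least of order $\eta pn^2/L$ randomly placed calibration entries. A union bound over all profiles is therefore affordable, although a union bound over all networks is not. Proposition~\ref{prop:transfer} shows that the former suffices.

\paragraph{The donor design.}
A second design needs no search and allows any $\mathcal A$. Give each missing entry $(i,j)$, with $i\in D$ and $j\notin D$, a \emph{donor} $i'\in D$ such that $(i',j)\in O$. Any assignment based on the mask and the batches is allowed, and an entry without a donor is left untested. By default, the missing entries of column $j$ are dealt as evenly as possible among the available donors.

Show $\varphi_r$ the observed outer entries together with node $i$, using the values of $v$ on the slots observed for \emph{both} $i$ and $i'$. Let $\psi_{i,j,r}(v)$ indicate that it returns $(i,j)$. Define
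\[
R_{i,r}(v)=\{j:\psi_{i,j,r}(v)=1\},\qquad
U_{i',r}(v)=\sum_{(i,j)\text{ with donor }i'}\psi_{i,j,r}(v)\one\{v(j)\le c\}.
\]
Let $h$ be the larger of $n$ and the greatest number of entries served by one donor. Then (D1) and (D2) hold. The sums $\sum_iU_{i,r}(v)$ and $\sum_iV_{i,r}(v)$ consist of the same terms, so
\begin{equation}\label{eq:zero}
\Lambda_D=0\quad\text{for every mask and all predictors.}
\end{equation}
The donor design uses at most $2Kn^2$ calls in total.

\subsection{Step 2: combining the batches for FDR control}

Summing over all nodes, set
\[
\cR_r=\{(i,j):j\in R_{i,r}(v_i)\},\qquad U_r=\sum_iU_{i,r}(v_i),\qquad
\Gamma=2\sum_{\ell=1}^L\Lambda_{D_\ell}+\frac{15Lht}{\eps}.
\]
Let $V_r=\sum_iV_{i,r}(v_i)$ be the unknown number of false discoveries in $\cR_r$.

\begin{algorithm}[{\tt alp}]\label{alg}
The input is the observed network, the predictors and $\alpha,\delta,\eps,L$.
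\begin{enumerate}
\item Draw the batches. For each batch, build a design and find its audit value.
\item Call $r$ \emph{admissible} if $\kappa^2U_r+\Gamma\le(\alpha-\delta)|\cR_r|$.
\item Output a largest $\cR_r$ with $r$ admissible, or $\emptyset$ if there is none.
\end{enumerate}
\end{algorithm}

\begin{theorem}[FDR control and oracle inequality]\label{thm:fdr}
Under Assumption~\ref{as}, for any predictors and any design, the following hold with probability at least $1-\delta$ given $\bM$.
\begin{itemize}
\item[(i)] The output of Algorithm~\ref{alg} has $\mathrm{FDP}\le\alpha-\delta$.
\item[(ii)] Every $r$ with $\kappa^4V_r+3\Gamma\le(\alpha-\delta)|\cR_r|$ is admissible.
\end{itemize}
In particular, $\mathrm{FDR}\le\alpha$ for every mask.
\end{theorem}

Part (ii) compares {\tt alp} with an oracle that sees the missing entries before choosing the cut-off. In the setting of Theorem~\ref{thm:audit}, with $K$ and the tuning parameters fixed, $\Gamma=O(nb/p)$. The additive loss is then negligible once the predictor makes many more than $nb/p$ discoveries, which can happen in sparse networks of growing degree.

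Our main result compares {\tt alp} with a competitor that has no validity constraint. In the \emph{thinned experiment}, each node is deleted with probability $1/L$ and each observed entry is withheld with probability $\eta$, all independently. A predictor is applied once to what remains. Its discoveries are the pairs in $T$, between surviving nodes, that it returns.

\begin{theorem}[Validity is asymptotically free]\label{thm:free}
For each $n$, let $\bA$ have any law satisfying Assumption~\ref{as}, with precision $b$. Let the entries be observed independently with arbitrary probabilities $q_e\ge p$. All these quantities may depend on $n$. Choose $L$ and $\eta$ so that
\[
L\to\infty,\qquad \omega_n:=\frac{Lb}{\eta np}+\frac{L\log n}{n}\to0,
\]
and take $\eps=\min(1/10,\sqrt{\omega_n})$ and $\delta=\alpha/n$. Let $\varphi$ be any sequence of predictors for which $\pr(\mathrm{FDP}>\alpha')\to0$ in the thinned experiment, for some fixed $\alpha'<\alpha$. Then {\tt alp}, with the weighted design and the single predictor $\varphi$, is valid at level $\alpha$ for every $n$, and
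\[
\E\bigl(\text{true discoveries of {\tt alp}}\bigr)\ \ge\ \E\bigl(\text{true discoveries of $\varphi$ after thinning}\bigr)-o(n^2).
\]
\end{theorem}

Whenever $b=o(np)$, the conditions can be met with $\eta\to0$, so that thinning removes a vanishing fraction of the data. For unweighted networks it is enough that $np\to\infty$, however slowly. Taking $\varphi$ to be the most powerful rule for the true law gives the comparison with the Bayes rule. Taking $q_e\in\{p,1\}$ covers any deterministic pattern, such as a block or staggered one, supplemented by a sparse random sample.

\subsection{Extensions and comparisons}

Thresholds $c_{i,j}$, fixed in advance for all pairs, require only notational changes; a donor uses the threshold of the entry it serves. For bipartite networks, batch the rows only. For undirected networks, a profile has one slot per outside node, and each pair is assigned to the row of its smaller endpoint. The proofs of Theorems~\ref{thm:audit} and~\ref{thm:fdr} are unchanged in both cases. Real weights can be rounded to $b$ bits before using the weighted design, provided that the rounding preserves whether $A_e>c$.

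At observation rate $p$, the weights in {\tt clp} use an expected fraction $p^{r_0+1}$ of the training nodes. With the values $p=0.8$ and $r_0=25$ of \citet{du}, this is about $0.003$. The donor design shows the predictor a fraction $p^2=0.64$ of a node's slots, whatever the level $\alpha$, and the weighted design shows a fraction $(1-\eta)p$. Both are block-wise schemes, and neither needs an inflation factor.

\section{The squared-rate barrier}

We now show that the costs of the weighted design are unavoidable. Write $\nd(S)$ for the set of nodes touched by a pattern $S$. A nonempty $S$ is \emph{$\theta$-dense} if each node of $\nd(S)$ belongs to at least $2\theta n$ pairs of $S$. A predictor is \emph{$\theta$-exact} for a law of $\bA$ if the following holds with probability at least $1-1/n$: for every $\theta$-dense $S\subseteq[n]^{(2)}$, when shown the values on $S$, it returns exactly the links among $\nd(S)$.

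If entries are observed independently at rate $p\gg n^{-1}\log n$, and $\theta/p$ stays below a constant less than one, a single call to such a predictor recovers all missing links with high probability. The question is whether a valid procedure may report them.

\begin{theorem}[Impossibility above $p^2$]\label{thm:lower}
Let the entries be observed independently with probability $p$, and let $c=0$. Suppose that $\theta,\gamma\in(0,1]$ and $\rho\in(0,1/2]$ satisfy
\[
\theta\ge(1+\gamma)p^2,\qquad \rho\gamma^2\theta n\ge288\log n .
\]
Each part below describes a random instance, drawn independently of $\bM$. It consists of a graphon model and a predictor that is $\theta$-exact for it. For all masks outside a set of probability $1/n$,
\begin{equation}\label{eq:lower}
\pr(\cR\ne\emptyset\mid\bM)\le\frac{\alpha}{1-\rho}+\frac1n
\end{equation}
on this instance, for every procedure of the stated kind.
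\begin{itemize}
\item[(a)] \emph{Unrestricted precision.} There is an instance, with a finite alphabet and a nonrandom predictor, such that \eqref{eq:lower} holds for every procedure with $\mathrm{FDR}\le\alpha$ under all graphon models.
\item[(b)] \emph{Limited calls.} There is an instance of precision $6\log_2n+2$ such that \eqref{eq:lower} holds for every wrapper that has $\mathrm{FDR}\le\alpha$ under all graphon models and all predictors, and accesses the predictor only through at most $\exp(\rho\gamma\theta n/16)$ calls. The calls may be adaptive and may use fabricated data on at most $n$ nodes.
\end{itemize}
In both instances, conditionally on an event of probability at least $1-1/n$, the pairs are links independently with probability $\rho$.
\end{theorem}

Ignoring the data and rejecting everything with probability $\alpha$ is valid. For small $\rho$, \eqref{eq:lower} says that no procedure does appreciably better on these instances, although the predictor makes no mistakes. The threshold is attained.

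\begin{corollary}[Sharp thresholds]\label{cor:sharp}
Under Assumption~\ref{as}, let the entries be observed independently with probability $p$, where $np^2/\log n\to\infty$. Fix $\gamma\in(0,1)$ and $a>0$. Suppose that the predictor is $\theta$-exact and that at least $an^2$ links are missing with probability tending to one. With suitable tuning, {\tt alp} discovers a fraction $1-o_{\pr}(1)$ of the missing links
\begin{itemize}
\item[(i)] with the donor design and at most $2n^2$ calls, at any precision, if $\theta\le(1-\gamma)p^2$;
\item[(ii)] with the weighted design, if $\theta\le(1-\gamma)p$ and $b=o(np)$.
\end{itemize}
\end{corollary}

Thus, for constant $p$ and $p^2<\theta<p$, the instance of Theorem~\ref{thm:lower}(b) is solved by a valid wrapper with $e^{O(n\log n)}$ calls, and every valid wrapper needs $e^{\Omega(n)}$. For sparse masks the loss is more severe. When $p\le n^{-1/2}$ and $\rho$ is fixed, part (a) applies with $\theta n=O(\log n)$. The predictor then needs only logarithmically many entries per node, there may be of order $\sqrt n$ available, and still its output cannot be certified.

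\section{Concluding remarks}

Conditioning on the missing pattern need not cost power, even for an arbitrary predictor and unknown observation probabilities. It costs exponential computation instead. If that computation is unavailable, or the weights are arbitrarily precise, the usable observation rate is squared in the worst case.

These results are theoretical. We have not optimized the constants, and they are too large for networks with a few hundred nodes. The hard instances are artificial, so they do not exclude efficient methods for structured classes of predictors. The alphabet in Theorem~\ref{thm:lower}(a) is very large, and we do not know at what precision beyond $o(np)$ the barrier first appears.

\newpage
\appendix
\begin{center}{\bf\Large Supplementary Material}\end{center}

\noindent Section~\ref{sec:A} proves the results of Section 2, and Section~\ref{sec:B} proves those of Section 3.

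\section{Proofs of FDR control and power}\label{sec:A}

\begin{lemma}\label{lem:conc}
Let $X$ be either a sum of independent variables in $[0,H]$, or a sum $\sum_ia_{i,\sigma(i)}$ with fixed $a_{i,k}\in[0,H]$ and a uniform permutation $\sigma$. Let $\mu=\E X$. For $\eps\in(0,1]$ and $x>0$,
\[
\pr\bigl(|X-\mu|>\eps\mu+6Hx/\eps\bigr)\le2e^{-x}.
\]
\end{lemma}

\begin{proof}
In both cases $\pr(|X-\mu|\ge y)\le2\exp\{-y^2/(4H\mu+2Hy)\}$ for $y>0$. For independent variables this follows from Bernstein's inequality. For permutations it is Proposition 1.1 of \citet{chatterjee}, rescaled from $H=1$. If $y=\eps\mu+6Hx/\eps$, then $4\mu+2y\le6y/\eps$, so $y^2/(4H\mu+2Hy)\ge\eps y/(6H)\ge x$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:transfer}}

We may assume $D\ne\emptyset$, and we omit the index $r$. Let $\sigma$ be an independent uniform permutation of $D$, extended by the identity. Relabelling $\bA$ by $\sigma$ preserves its law and fixes every outer entry. By (D1), it therefore leaves the functions $V_i,U_i$ and the number $\Lambda_D$ unchanged. It replaces $v_i$ by $v_{\sigma(i)}$. Hence it suffices to prove the claim, conditionally on $\bA$, for
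\[
X=\sum_{i\in D}V_i(v_{\sigma(i)}),\qquad X'=\sum_{i\in D}U_i(v_{\sigma(i)}).
\]
Their conditional means are
\[
\mu=\frac1{|D|}\sum_{k\in D}\sum_{i\in D}V_i(v_k),\qquad
\mu'=\frac1{|D|}\sum_{k\in D}\sum_{i\in D}U_i(v_k).
\]
Apply \eqref{eq:audit} with $v=v_k$ and average over $k$. This gives $\mu\le\kappa\mu'+\Lambda_D$ and $\mu'\le\kappa\mu+\Lambda_D$.

All summands of $X$ and $X'$ lie in $[0,h]$. Put $s=6ht/\eps$. By Lemma~\ref{lem:conc}, with probability at least $1-4e^{-t}$ we have both $|X-\mu|\le\eps\mu+s$ and $|X'-\mu'|\le\eps\mu'+s$. Then
\[
X\le(1+\eps)\Bigl(\kappa\,\frac{X'+s}{1-\eps}+\Lambda_D\Bigr)+s
=\kappa^2X'+(1+\eps)\Lambda_D+(\kappa^2+1)s .
\]
Since $\kappa^2\le(11/9)^2<3/2$, the first inequality follows. The second is symmetric. \qed

\subsection{Proof of Theorem~\ref{thm:audit}}

Condition on the batches. The design minimizes $\Lambda_D$, so it suffices to exhibit feasible weights with a small audit value, and these may depend on the $q_e$. Put
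\[
w^*_e=\frac{1-q_e}{\eta q_e}\,\one\{e\text{ is a calibration entry}\},\qquad H=\frac1{\eta p}.
\]
Then $0\le w_e^*\le H$ and $H\ge1$. Let $U^*_{i,r}$ be given by \eqref{eq:weighted} with these weights. We ignore the constraint on row sums at first.

Condition further on the set of training entries. This fixes all the maps $\Phi_{i,r}$. The other entries are then independently missing or calibration entries, with probabilities proportional to $1-q_e$ and $\eta q_e$ respectively. Consequently $\one\{e\in T\}$ and $w_e^*$ have the same conditional mean.

Fix a batch $D$, an index $r$ and a profile $v$. Let $J$ be the set of non-training pairs $(i,j)$ with $i\in D$, $j\in\Phi_{i,r}(v)$ and $v(j)\le c$. This set is fixed by the conditioning, and
\[
\sum_{i\in D}V_{i,r}(v)=\sum_{e\in J}\one\{e\in T\},\qquad
\sum_{i\in D}U^*_{i,r}(v)=\sum_{e\in J}w_e^* .
\]
Each is a sum of independent variables in $[0,H]$, and the two have a common mean $\mu$. Put $s=6H(2nb+t)/\eps$. There are at most $KL2^{2nb}$ triples $(D,r,v)$. By Lemma~\ref{lem:conc}, except with probability
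\[
4KL\,2^{2nb}e^{-2nb-t}\le\delta,
\]
both sums are within $\eps\mu+s$ of $\mu$ for every triple. On this event each sum is at most $\kappa$ times the other plus $(\kappa+1)s\le3s$.

It remains to enforce the row sums. For $i\in D$ let $m_i=\sum_{j\notin D}w^*_{i,j}$. If $m_i>2n$, multiply the weights of row $i$ by $2n/m_i$. The new weights are feasible, and each $U^*_{i,r}(v)$ decreases by at most $(m_i-2n)_+$. Therefore
\[
\sum_\ell\Lambda_{D_\ell}\le3Ls+\kappa\sum_{i=1}^n(m_i-2n)_+ .
\]
Given only the batches, the $m_i$ are independent. Each $m_i/H$ is a sum of independent variables in $[0,1]$ and has mean at most $n/H$. Hence
\[
\E\exp\{(m_i-2n)_+/H\}\le1+\exp\{(\mathrm e-3)n/H\}\le2 .
\]
By Markov's inequality, $\sum_i(m_i-2n)_+\le H\{n\log2+\log(1/\delta)\}\le H(2nb+t)$ with probability at least $1-\delta$. On both events,
\[
\sum_\ell\Lambda_{D_\ell}\le\Bigl(\frac{18L}{\eps}+\kappa\Bigr)H(2nb+t)\le\frac{20L(2nb+t)}{\eps\eta p}.
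\]
This proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:fdr}}

Apply Proposition~\ref{prop:transfer} to all $KL$ pairs $(D_\ell,r)$ and sum over the batches. With conditional probability at least $1-4KLe^{-t}=1-\delta$,
\[
V_r\le\kappa^2U_r+\Gamma\quad\text{and}\quad U_r\le\kappa^2V_r+\Gamma\qquad\text{for all }r .
\]
The first inequality gives $V_r\le(\alpha-\delta)|\cR_r|$ for each admissible $r$, which is (i). The second gives $\kappa^2U_r+\Gamma\le\kappa^4V_r+3\Gamma$, which implies (ii). Since $\mathrm{FDP}\le1$ always, $\mathrm{FDR}\le(\alpha-\delta)+\delta$. \qed

\subsection{Proof of Theorem~\ref{thm:free}}

Validity is Theorem~\ref{thm:fdr}. Here $t=O(\log n)$ and $h=2n$. By Theorem~\ref{thm:audit}, with probability tending to one,
\begin{equation}\label{eq:gamma}
\Gamma=O(n^2\omega_n/\eps)=o(n^2).
\end{equation}

We next relate $\cR_1$ to the thinned experiment. Couple the two by withholding the reserved entries, and let $\cF$ be generated by $\bA$, $\bM$ and the reservations. For a set $E$ of nodes and $i\notin E$, let $f_i(E)$ be the number of false discoveries that $\varphi$ makes in row $i$ when the nodes of $E$ are deleted. These functions are determined by $\cF$. Put $g(D)=\sum_{i\in D}f_i(D\setminus\{i\})$. By \eqref{eq:weighted},
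\[
V_1=\sum_{\ell=1}^Lg(D_\ell).
\]
The number of false discoveries in the thinned experiment is $V^\circ=\sum_{i\notin E}f_i(E)$, where $E$ is distributed as $D_1$. The event $\{i\in E\}$ has probability $1/L$ and is independent of $E\setminus\{i\}$. Hence
\begin{equation}\label{eq:mean}
\E(V_1\mid\cF)=\sum_i\E\{f_i(E\setminus\{i\})\mid\cF\}=\frac{L}{L-1}\,\E(V^\circ\mid\cF).
\end{equation}

To bound the conditional variance, expand $g$ in the orthonormal basis
\[
\chi_I(D)=\prod_{i\in I}\frac{L\one\{i\in D\}-1}{\sqrt{L-1}},\qquad I\subseteq[n].
\]
For $\ell\ne\ell'$ we have $\E\,\chi_I(D_\ell)\chi_{I'}(D_{\ell'})=\one\{I=I'\}\{-1/(L-1)\}^{|I|}$. The covariance of $g(D_\ell)$ and $g(D_{\ell'})$ is therefore at most $1/(L-1)$ times their common variance. As $0\le g(D)\le n|D|$,
\begin{equation}\label{eq:var}
\Var(V_1\mid\cF)\le2Ln^2\,\E|D_1|^2\le\frac{2n^4}{L}+2n^3=o(n^4).
\end{equation}
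The same argument proves \eqref{eq:mean} and \eqref{eq:var} for the total counts $|\cR_1|$ and $R^\circ$, where $R^\circ$ is the number of discoveries in the thinned experiment.

By hypothesis, $\E(V^\circ-\alpha'R^\circ)_+=o(n^2)$. It follows that $(V_1-\alpha'|\cR_1|)_+=o_{\pr}(n^2)$. Together with \eqref{eq:gamma} and $\kappa\to1$, this gives
\[
\kappa^4V_1+3\Gamma\le\alpha'|\cR_1|+o_{\pr}(n^2).
\]
Fix $a>0$. By Theorem~\ref{thm:fdr}(ii), the probability that $|\cR_1|\ge an^2$ and {\tt alp} fails to output $\cR_1$ tends to zero. The expected number of true discoveries of {\tt alp} is thus at least
\[
\E(|\cR_1|-V_1)-an^2-o(n^2)=\frac{L}{L-1}\,\E(R^\circ-V^\circ)-an^2-o(n^2).
\]
Since $a$ is arbitrary, the theorem follows. \qed

\section{Proofs for the squared-rate barrier}\label{sec:B}

Maps of nodes act on pairs coordinatewise. The first lemma says that a node of a random mask cannot be moved while keeping much more than a fraction $p^2$ of its slots observed, on average over the moved nodes.

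\begin{lemma}[Rigidity of a random mask]\label{lem:rigid}
Under the conditions of Theorem~\ref{thm:lower}, the following holds with probability at least $1-1/n$. For every $I\subseteq[n]$ and every injection $\tau:I\to[n]$, with $W=\{k\in I:\tau(k)\ne k\}$,
\begin{equation}\label{eq:rigid}
\sum_{k\in W}\bigl|\{e\in I^{(2)}:k\in e,\ e\in O,\ \tau(e)\in O\}\bigr|\le(2-\gamma/2)\,\theta n|W| .
\end{equation}
\end{lemma}

\begin{proof}
Fix $W$, with $|W|=u\ge1$, and the restriction of $\tau$ to $W$. There are at most $n^{2u}$ choices. Extend $\tau$ by the identity to all nodes outside $W\cup\tau(W)$. This is the largest domain compatible with the choice, so it suffices to bound the left side $X$ of \eqref{eq:rigid} for this extension.

Write $X=\sum_em_e\one\{e\in O,\ \tau(e)\in O\}$, where $e$ runs over the pairs in the domain that touch $W$, and $m_e\in\{1,2\}$ counts the ends of $e$ in $W$. For these pairs $\tau(e)\ne e$, so each indicator has mean $p^2$. Thus
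\[
\E X\le2nup^2\le\mu_0:=\frac{2\theta nu}{1+\gamma}.
\]
The indicators for distinct $e$ and $e'$ share an entry only if $e'=\tau(e)$ or $e=\tau(e')$. This relation has maximum degree two, so the indicators split into three classes, each consisting of independent variables. For $\lambda>0$, H\"older's inequality and convexity give
\[
\E\exp(\lambda X)\le\exp\Bigl[\frac{p^2}{3}\sum_e\{\exp(3\lambda m_e)-1\}\Bigr]
\le\exp\Bigl[\frac{\mu_0}{6}\{\exp(6\lambda)-1\}\Bigr].
\]
Take $6\lambda=\log(1+\gamma/2)$ and use $(1+y)\log(1+y)-y\ge y^2/3$ on $[0,1]$. Since $\mu_0\ge\theta nu$,
\[
\pr\{X>(1+\gamma/2)\mu_0\}\le\exp(-\gamma^2\mu_0/72)\le n^{-4u}.
\]
Finally, $(1+\gamma/2)\mu_0\le(2-\gamma/2)\theta nu$ for $\gamma\le1$, and $\sum_{u\ge1}n^{-2u}\le1/n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix a mask satisfying \eqref{eq:rigid}. For each part we construct the instance, which does not depend on the mask, and a \emph{decoy}, which does. The procedure cannot tell them apart, and under the decoy the missing entries are independent of what it learns.

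\paragraph{Common construction.}
Give the nodes i.i.d.\ uniform \emph{names} $z(1),\dots,z(n)\in[n^3]$. The event $G$ that $z$ is injective has probability at least $1-1/(2n)$. A \emph{table} assigns a symbol to each ordered pair of distinct names, and defines a network by letting $A_e$ be the symbol of $z(e)$. Pairs with equal names receive a fixed dummy symbol that is not a link. Every table defines a graphon model, with $n^3$ blocks. Each symbol will contain a link bit. We encode the symbols by distinct real numbers, positive exactly when this bit is one.

Let $B(a)$, for name pairs $a$, be i.i.d.\ Bernoulli$(\rho)$. These are the link bits in all our tables. For $e\in[n]^{(2)}$ and a name pair $a$, define
\[
Y(e,a)=\begin{cases}B(a),&e\in O,\\ \text{a new independent Bernoulli}(\rho)\text{ variable},&e\in T.\end{cases}
\]
On $G$, put $C(e)=Y(e,z(e))$. Given an injective $z$, the following are immediate.
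\begin{itemize}
\item[(F1)] The array $C$ has the same law as $B\circ z$, and the two agree on $O$.
\item[(F2)] The missing bits $B(z(e))$, $e\in T$, are Bernoulli$(\rho)$ and independent of $C$.
\end{itemize}
By (F2), any rejection set $\cR$ computed from $z$, $C$ and independent randomness satisfies
\begin{equation}\label{eq:blind}
\E(\mathrm{FDP}\cdot\one_G)=(1-\rho)\,\pr(G,\ \cR\ne\emptyset).
\end{equation}

\paragraph{Part (a).}
For every $\theta$-dense pattern $S$ of name pairs, define its \emph{secret} to be the restriction of $B$ to $\nd(S)^{(2)}$. Split the secret into one \emph{share} for each $a\in S$. The shares are bit strings, uniformly distributed subject to having the secret as their sum modulo two, and drawn independently for different $S$. Any proper subset of the shares of $S$ is uniform and independent of the secret. The symbol of $a$ records $B(a)$, the pair $a$ itself, and all shares belonging to $a$.

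On $G$, if the predictor is shown a $\theta$-dense pattern $S_0\subseteq[n]^{(2)}$, it can read the names, add the shares for $z(S_0)$, and return the links in the secret. This nonrandom predictor is $\theta$-exact for every such table. This defines the instance.

Call an injection $\iota:\nd(S)\to[n]$ an \emph{embedding} if $\iota(S)\subseteq O$. A $\theta$-dense $S$ has at most one embedding. Indeed, if $\iota\ne\iota'$ were two, then $\tau=\iota'\circ\iota^{-1}$ would have $W\ne\emptyset$ and would map the $\theta$-dense set $\iota(S)\subseteq O$ into $O$. The left side of \eqref{eq:rigid} would be at least $2\theta n|W|$, a contradiction.

The decoy is built like the instance, with one change. If $S$ has an embedding $\iota$, its secret is $(Y(\iota(a),a))_{a\in\nd(S)^{(2)}}$.

Consider what is observed on $G$. If $S\not\subseteq z(O)$, some share of $S$ is unobserved, and the visible shares are independent uniform strings. If $S\subseteq z(O)$, its embedding is $z^{-1}$, so its secret under the decoy is the corresponding part of $C$. The visible link bits also agree with $C$. The decoy data are therefore generated from $(z,C)$ by the same random mechanism that generates the instance data from $(z,B\circ z)$, and they are conditionally independent of the missing bits.

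By (F1), $\beta:=\pr(G,\ \cR\ne\emptyset)$ is the same in both cases. The decoy is a mixture of graphon models, so the FDR guarantee and \eqref{eq:blind} give $(1-\rho)\beta\le\alpha$. Adding $\pr(G^c)$ proves \eqref{eq:lower}.

\paragraph{Part (b).}
The instance and the decoy now share the table $a\mapsto(B(a),a)$. There are at most $2n^6+1$ symbols. Only the predictors differ.

Call a query \emph{proper} if its pattern $S$ is $\theta$-dense and its symbols have the form $(y(e),\nu(e))$, $e\in S$, for some bits $y(e)$ and an injection $\nu:\nd(S)\to[n^3]$. The query determines $y$ and $\nu$. We define three predictors. Each returns the empty set unless the query is proper and the stated condition holds. To return an array of bits means to return the pairs where it equals one.
\begin{itemize}
\item The \emph{instance predictor} checks that $y(e)=B(\nu(e))$ on $S$. It then returns $B\circ\nu$ on $\nd(S)^{(2)}$. It is $\theta$-exact.
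\item The \emph{decoy predictor} looks for an injection $\iota:\nd(S)\to[n]$ with
\begin{equation}\label{eq:match}
y(e)=Y(\iota(e),\nu(e))\qquad\text{for all }e\in S .
\end{equation}
For the first such $\iota$ in a fixed order, it returns $e\mapsto Y(\iota(e),\nu(e))$ on $\nd(S)^{(2)}$. It does not depend on $z$.
\item The \emph{ideal predictor}, defined on $G$ and used only in the analysis, checks that all names in the query belong to $z([n])$ and that $y=C\circ z^{-1}\circ\nu$ on $S$. It then returns $C\circ z^{-1}\circ\nu$ on $\nd(S)^{(2)}$.
\end{itemize}

Run the wrapper on the data $(C(e),z(e))_{e\in O}$ with the ideal predictor. Its queries and its output are functions of $z$, $C$ and its seed. Let $\beta$ be the probability that $G$ occurs and this run rejects something. Put $x=\rho\gamma\theta n/16$, so that $x\ge18\log n$ and there are at most $\exp(x)$ queries.

Condition on an injective $z$, on $C$ and on the seed, and fix one proper query of this run. For an injection $\iota$, let
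\[
W_\iota=\{k\in\nd(S):\nu(k)\ne z(\iota(k))\}.
\]
The only injection that can have $W_\iota=\emptyset$ is $z^{-1}\circ\nu$, and for it the decoy's test and answer are those of the ideal predictor. The two predictors can therefore disagree only if \eqref{eq:match} holds for some $\iota$ with $u:=|W_\iota|\ge1$.

Fix such an $\iota$. Call $e\in S$ \emph{fresh} if $Y(\iota(e),\nu(e))$ is not one of the variables that make up $C$. Suppose that $e$ touches $W_\iota$, so that $\nu(e)\ne z(\iota(e))$. By the definition of $Y$, the pair $e$ is then fresh unless
\[
\iota(e)\in O\quad\text{and}\quad\nu(e)\in z(O).
\]
Apply \eqref{eq:rigid} to $\tau=z^{-1}\circ\nu\circ\iota^{-1}$ on $I=\{\iota(k):\nu(k)\in z([n])\}$. It shows that the non-fresh pairs have at most $(2-\gamma/2)\theta nu$ incidences with $W_\iota$. Since $S$ is $\theta$-dense, its pairs have at least $2\theta nu$ such incidences in total. Each pair has at most two, so at least $\gamma\theta nu/4$ pairs are fresh.

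Distinct pairs have distinct names $\nu(e)$, so the fresh variables are independent Bernoulli$(\rho)$. Each takes a prescribed value with probability at most $1-\rho$. Thus \eqref{eq:match} has probability at most $\exp(-4xu)$. There are at most $n^{2u}$ injections with $|W_\iota|=u$, because $\iota=z^{-1}\circ\nu$ outside $W_\iota$. Summing over $u$ and over the queries, the decoy predictor changes the run with probability at most
\[
\exp(x)\sum_{u\ge1}n^{2u}\exp(-4xu)\le n^{-2}.
\]
For each value of $(B,Y)$, the decoy is a graphon model with a fixed predictor. The FDR guarantee, together with \eqref{eq:blind} for the ideal run, gives
\[
\alpha\ge(1-\rho)\beta-n^{-2}.
\]

For the instance, use the ideal predictor with $B\circ z$ in place of $C$. By (F1), that run has the same value of $\beta$. The instance predictor can disagree with it only on a proper query that contains a name outside $z([n])$ and matches $B$. Such a query must guess at least $2\theta n$ bits that are independent of the run. The probability that this ever happens is at most $\exp(x-2\rho\theta n)\le n^{-2}$. Therefore
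\[
\pr(\cR\ne\emptyset\mid\bM)\le\beta+n^{-2}+\frac1{2n}\le\frac{\alpha}{1-\rho}+\frac3{n^2}+\frac1{2n}.
\]
The hypotheses force $n\ge6$, and \eqref{eq:lower} follows. \qed

\subsection{Proof of Corollary~\ref{cor:sharp}}

Take $K=1$, $\eps=1/10$ and $\delta=\alpha/n$. Let $L\to\infty$ slowly enough that $L\log n=o(np)$. For (ii), require also $Lb=o(np)$ and take $\eta=\gamma/2$. By Chernoff's inequality and a union bound, the following hold with probability tending to one, uniformly over batches $D$ and nodes.
\begin{itemize}
\item The batch has $(1+o(1))n/L$ nodes, and each column $j\notin D$ has $(1+o(1))np/L$ observed entries in its rows.
\item Each node has $(1+o(1))np$ observed entries to nodes outside $D$, and as many from them. In (ii), a fraction $1-\eta+o(1)$ of these are training entries.
\item Any two nodes of $D$ have $(2+o(1))np^2$ commonly observed slots.
\end{itemize}
Hence, in both cases, every pattern shown to the predictor is $\theta$-dense and touches every node shown. In (i), every missing entry between different batches has a donor. By exactness, with probability tending to one, $V_1=0$ and $\cR_1$ consists of all missing links between different batches. By Markov's inequality these are a fraction $1-O_{\pr}(1/L)$ of the missing links.

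In (i), even dealing gives a donor at most $(1+o(1))/p$ entries for each column that it observes, so $h\le2n$. By \eqref{eq:zero}, $\Gamma=O(Ln\log n)=o(n^2)$. In (ii), Theorem~\ref{thm:audit} gives $\Gamma=O(Lnb/p+Ln\log n)=o(n^2)$ with probability tending to one. Since $|\cR_1|\ge an^2/2$ with probability tending to one, Theorem~\ref{thm:fdr}(ii) shows that {\tt alp} outputs $\cR_1$. \qed

\end{document}
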